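# High-Dimensional Exact Nearest Neighbor Search: with Gap-Free Distance Comparison Operations of Optimal Bit Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance comparison operation (DCO) tests whether a data vector lies within a given distance of a query. The guarantees of the DCO methods used in vector search depend on the gap between the distance and the threshold, and they vanish when the gap is small. We show that no gap is needed. For every distribution of queries and thresholds, every vector in $\mathbb R^D$ has a code of $O(D\log(\lambda/\varepsilon))$ bits, where $\lambda=\min\{D,\log(2/\delta)\}$, with two guarantees. The probability that the vector is out of range but not pruned is at most $\varepsilon$. On every single query for which it is in range, it is pruned with probability at most $\delta$. The bound is independent of the numerical precision and is tight in all three parameters. For constant $\varepsilon$ and $\delta$ it is $O(1)$ bits per dimension, against $O(\log D)$ for the best previous assumption-free bound. Consequently, on any database, exact $K$ nearest neighbor search can read $O(\log\log(2K/\delta))$ bits per coordinate on average, plus sublinearly many full vectors. All our bounds count data read, not arithmetic operations.

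## 1 Introduction

Algorithms for $K$ nearest neighbor (KNN) search in high dimensions spend most of their effort on discarding candidates. Gao and Long [1] isolated this step as the *distance comparison operation* (DCO). Given an object $o$, a query $q$ and a threshold $r$, it decides whether $dis=\|o-q\|$ is at most $r$. The object is *positive* if so and *negative* otherwise. Their method `ADSampling` reads $O(\min\{D,\alpha^{-2}\log(D/\delta)\})$ coordinates of a negative object in expectation, where $\alpha=(dis-r)/r$ is the distance gap. It loses a positive object with probability at most $\delta$.

Two features of this result motivate our work. *First*, it gives no saving when $\alpha\le1/\sqrt D$, which is the usual order of the gap when distances concentrate. Quantizers with error bounds [5, 6, 7] reach smaller gaps, but they too cannot resolve candidates that lie within their error of the threshold. *Second*, its accuracy guarantee holds for each comparison separately. This matters because positive objects are rare: a method with small average error may lose all of them.

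We ask how much of an object a reliable DCO must read when nothing is assumed about gaps, precision or the shape of the data. Suppose that we may fall back on the raw vector of a negative object for an $\varepsilon$ fraction of the workload. We prove that the answer is

$$\Theta\!\left(D\,\log\frac{\min\{D,\log(2/\delta)\}}{\varepsilon}\right)\text{ bits.}$$

The lower bound already holds for uniformly random unit vectors. Thus no data set or workload is harder than the uniform one by more than a constant factor.

Our method, `GFCoding` (gap-free coding), has two parts. *First*, it gives each object its own redundant coordinate system, in which typical comparisons involve little cancellation. The best system depends on real numbers of unbounded range, but we show that $2^{O(D)}$ systems suffice for all objects. *Second*, it never stores the magnitude of a coordinate, or even the order of the magnitudes, which would cost $D\log D$ bits. It repeatedly rounds a third of the coordinates relative to the others.

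Our contributions are the following.

1. We formulate gap-free reliable DCOs as a coding problem. (Section 2)
2. We construct codes of the above length for every workload. The main tool is a theorem on matrices: every subspace of $\mathbb R^n$ has $2^{O(n)}$ projections, one of which has Frobenius norm $O(\sqrt n)$ under any given diagonal scaling. (Section 3 and Appendix A)
3. We obtain exact KNN search with $O(\log\log(2K/\delta))$ bits read per coordinate, for worst-case databases and worst-case queries. (Section 4)
4. We prove the matching lower bound on the code length. (Section 5)

Section 6 covers related work and Section 7 concludes. Logarithms written $\log$ are to base 2, and all hidden constants are absolute.

## 2 The Gap-Free Distance Comparison Operation

### 2.1 Requests and Filters

A *request* is a pair $(q,r)$, and a *workload* $\nu$ is a distribution on requests.

**Definition 2.1 (Filter).** A filter of length $L$ has three parts:

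- a random *index*, which is shared by all objects and independent of the incoming request;
- a randomized encoder, which maps the index and an object to an $L$-bit *code*;
- a randomized decoder, which maps the index, a code and a request to *prune* or *keep*.

It is an *$(\varepsilon,\delta)$-filter for $\nu$* if every $o\in\mathbb R^D$ satisfies the following two conditions.

- **Reliability.** For every request for which $o$ is positive, $\mathbb P\{\text{prune}\}\le\delta$.
- **Efficiency.** For a request drawn from $\nu$, $\mathbb P\{o\text{ is negative and kept}\}\le\varepsilon$.

A kept object is compared exactly, using its raw vector. Hence, as with `ADSampling`, the answer on a negative object is always correct. Reliability does not involve $\nu$, so an unexpected query can raise the cost but cannot weaken the accuracy guarantee.

Throughout, $D\ge2$, $0<\varepsilon\le1/2$, $0\le\delta\le1/2$, and $\lambda=\min\{D,\log(2/\delta)\}\ge2$.

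### 2.2 Existing Methods and Their Guarantees

Set $d=D+2$, $x=(o,\|o\|^2,1)$ and $h=(-2q,1,\|q\|^2-r^2)$. Then $\langle h,x\rangle=dis^2-r^2$, so pruning means *accepting* the claim $\langle h,x\rangle>0$. Through this standard lifting, results on halfspaces give gap-free codes for finite workloads.

| Method | Cost per object | Gap-free | Reliable on each request |
|---|---|---|---|
| `ADSampling` [1] | $O(\min\{D,\alpha^{-2}\log(D/\delta)\})$ full coordinates | no | yes |
| Error-bounded quantization [5, 6, 7] | grows as the gap shrinks | no | yes |
| VC packing [9, 10] | $O(D\log(1/\varepsilon))$ bits | yes | no |
| Linear decision trees [12] | $O(D\log^2D)$ bits, for constant $\varepsilon,\delta$ | yes | yes |
| Halfspace containers [11] | $O(D\log(D/\varepsilon))$ bits | yes | yes, with $\delta=0$ |
| `GFCoding` | $O(D\log(\lambda/\varepsilon))$ bits, optimal | yes | yes |

## 3 The `GFCoding` Method

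The index has $m\ge d$ *entries*. Each is an independent draw $h_i$ from the lifted workload, together with its own independent uniform numbers from $(0,1]$, called its *coins*. An incoming request receives fresh coins.

The decoder transforms $h$ in a sequence of steps. It uses only the code, the coins of $h$, and the entries that the code *names*. It can apply the same steps to a named entry, so it always knows that entry's current state. The encoder knows $x$ and simulates the decoder on all entries. Naming at most $n$ entries, with repetitions allowed, costs $O(n\log(2+m/n))$ bits. A quantity is *known* if the decoder can compute it.

Arbitrary choices follow fixed rules. These can be taken to be semialgebraic, so all maps below are measurable.

### 3.1 Removing Cancellation with a Finite Family of Projections

Write $a\circ z$ for the coordinatewise product. For $z\in\mathbb R^n_{>0}$, call a *form* $a\in\mathbb R^n$ *$\kappa$-stable* if

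$$\langle a,z\rangle>\kappa\,\|a\circ z\|.$$

A stable form is likely to keep its sign under small independent relative errors in the variables $z_j$. Our first goal is to turn most true claims into stable forms.

A *projection onto* a subspace is an idempotent matrix with that range. It need not be orthogonal. A *scaling* is a positive diagonal matrix.

**Theorem 3.1.** *Every subspace $\mathcal L\subseteq\mathbb R^n$ has a family of $2^{O(n)}$ projections onto it such that, for every scaling $Z$, some member $Q$ satisfies $\|ZQZ^{-1}\|_F^2=O(n)$.*

The proof is in Appendix A. We also use the following theorem of Batson, Spielman and Srivastava [13].

**Fact 3.2.** *For any $v_1,\dots,v_m\in\mathbb R^d$ there are weights $\omega_i\ge0$, at most $4d$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum\omega_iv_iv_i^\top\preceq9\sum v_iv_i^\top$.*

Call an entry *true* if $\langle h_i,x\rangle>0$. If there is no true entry, the code tells the decoder to reject everything.

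**Lemma 3.3.** *Using $O(d\log(2+m/d))$ bits and naming $O(d)$ entries, the encoder can define $z\in\mathbb R^n_{>0}$, with $n\le17d$, such that the following holds. The decoder either rejects $h$ or computes a form $a(h)$ with $\langle a(h),z\rangle=\langle h,x\rangle$. All but $O(\varepsilon m)$ true entries receive $\sqrt\varepsilon$-stable forms.*

*Proof.* For each true entry let $v_i=h_i/\langle h_i,x\rangle$. Apply Fact 3.2 to the vectors $(v_i,1)\in\mathbb R^{d+1}$. The last coordinate shows that $\sum\omega_i\le9m$. List each $h_i$ exactly $\lceil\omega_id/m\rceil$ times, and name the resulting list $g_1,\dots,g_n$. Then $n\le9d+4(d+1)\le17d$. With $z_j=\langle g_j,x\rangle$ we have

$$\sum_iv_iv_i^\top\preceq\frac md\sum_j\frac{g_jg_j^\top}{z_j^2}.\tag{1}$$

Let $A$ have columns $g_j$, and let $Z=\operatorname{diag}(z)$. With $O(n)$ bits, the encoder specifies the projection $Q$ onto $\ker A$ given by Theorem 3.1.

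The decoder rejects any $h$ outside the range of $A$. By (1), this rejects no true entry. Otherwise it solves $Aa_0=h$ and sets $a(h)=(I-Q)a_0$. This is a well-defined linear function of $h$. Since $Aa(h)=h$, we have $\langle a(h),z\rangle=\langle h,x\rangle$.

Apply (1) to the positive semidefinite quadratic form $\Psi(h)=\|Za(h)\|^2$:

$$\sum_i\Psi(v_i)\le\frac md\sum_j\Psi(g_j/z_j)=\frac md\,\|I-ZQZ^{-1}\|_F^2=O(m).$$

So only $O(\varepsilon m)$ true entries have $\Psi(v_i)\ge1/\varepsilon$. The others are $\sqrt\varepsilon$-stable. ∎

### 3.2 Incremental Elimination with Relative Rounding

The variables $z_j$ may have arbitrarily different magnitudes, so we cannot store even their exponents. The following lemma lets us record cheaply which term of a form is the largest.

**Lemma 3.4.** *Let $T$ be a nonnegative $p\times n$ matrix with no zero row. For $y\in\mathbb R^n_{>0}$, let $\sigma_y(i)$ be the least $j$ maximizing $T_{ij}y_j$. There are at most $2^{p+n}$ different maps $\sigma_y$.*

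*Proof.* Replacing $y_j$ by $(1-\xi)^jy_j$, for small $\xi>0$, preserves $\sigma_y$ and makes all maxima strict. Suppose that two different maps $\sigma_y$ and $\sigma_{y'}$ use each column equally often. Multiply the row inequalities at $y$ and cancel the factors $y_j$. This gives $\prod_iT_{i\sigma_y(i)}>\prod_iT_{i\sigma_{y'}(i)}$. The same argument at $y'$ gives the opposite inequality. Hence the column counts determine the map, and there are $\binom{p+n-1}{p}$ count vectors. ∎

Random priorities turn Euclidean norms into maxima. A *priority vector* of a form $a$ is $t_j=|a_j|/\sqrt{U_j}$, where the $U_j$ are unused coins.

**Lemma 3.5.** *Fix $a$, $y\ge0$ and $s>0$, and let $M=\max_jt_jy_j$ and $S=\|a\circ y\|$. Then*

$$\mathbb P\{M>s\}\le S^2/s^2,\qquad\mathbb P\{M\le s\}\le e^{-S^2/s^2}.$$

*The second probability is zero if $S>s\sqrt n$. In particular, for $G\ge2$, we have $M\in[S/G,GS]$ except with probability at most $2/G^2$.*

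*Proof.* All claims follow from $\mathbb P\{M\le s\}=\prod_j\max\{0,1-a_j^2y_j^2/s^2\}$. ∎

A *domination claim* on $z\in\mathbb R_{>0}^n$ states that $z_l\ge t_jz_j$ for all $j$, where $l$ and $t\ge0$ are known.

**Lemma 3.6.** *Suppose that some entries carry true domination claims. Using $O(n\log(2+m/n))$ bits and naming $O(n)$ entries, the encoder can make the decoder accept all these claims and no false domination claim.*

*Proof.* The decoder rejects if $t_l>1$. Otherwise it sets $t_l=0$, and it accepts if now $t=0$. This settles the case $n=1$. Let $n\ge2$, and consider the entries whose claims are still undecided.

For each $l$, let the *floor* $f_l$ be the largest value of $\max_jt_jz_j$ among the entries with left side $z_l$. Then $f_l\le z_l$. The encoder names one maximizing entry for each $l$, and uses Lemma 3.4 to give the maximizing indices $j$. So each floor is a known multiple of another variable.

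Draw an arc from $l$ to that variable. This graph has no loops and out-degree at most one, so it is 3-colorable. Choose an independent set $J$ of size $\lceil n/3\rceil$. Put $y_l=f_l$ for $l\in J$ and $y_l=z_l$ otherwise.

For $j\in J$, let the *ceiling* $c_j$ be the smallest value of $y_l/t_j$ among the entries with $t_j>0$. Since $y_l\ge f_l\ge t_jz_j$, we have $c_j\ge z_j$. The encoder names the minimizers. It tells which of them serves which $j$ by Lemma 3.4, where the rows are the indices $j$, the columns are the named entries, and the column weights are the numbers $1/y_l$.

The decoder replaces the left side $z_l$ by $y_l$, and replaces each $z_j$ with $j\in J$ on the right by $c_j$. It rejects if it needs an undefined floor or ceiling. The result is a domination claim on the variables outside $J$. It implies the old claim, and it is true for all the given entries. We recurse on at most $2n/3$ variables, and the costs sum to the stated bound. ∎

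We now carry out the same kind of elimination for linear forms.

**Lemma 3.7.** *Let $z\in\mathbb R^n_{>0}$ with $n\ge2$. Let $0<\kappa\le1$, $G\ge2$, $0\le\delta'\le1/4$ and $\tau=\min\{n,\ln(1/\delta')\}^{1/2}$. Suppose that some entries, called active, carry $\kappa$-stable forms. Using*

$$O\big(n\log(2+m/n)+n\log(G\tau/\kappa)\big)$$

*bits and naming $O(n)$ entries, the encoder can define $z'\in\mathbb R^{n'}_{>0}$ with $n'\le0.7n$. The decoder accepts a form $a$, rejects it, or replaces it by a form $a'$ on $z'$, with the following guarantees.*

1. *Fix the index and a form with $\langle a,z\rangle\le0$. With fresh coins, it is never accepted, and it is replaced by a form with $\langle a',z'\rangle>0$ with probability at most $\delta'$.*
2. *In expectation, all but $O(m/G^2+n)$ active entries are accepted or receive $\kappa/(64G^6)$-stable forms.*

*Proof.* A form with at most one nonzero coefficient is decided immediately by its sign. The other forms go through four steps. The decoder rejects whenever it needs a quantity that is undefined because no active entry supplies it.

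**Step 1 (Pivots).** Let $t$ be a priority vector of $a$. The *pivot* of an active entry is the index $l$ maximizing $t_jz_j$, which is almost surely unique. Minimize $\|u\|^2+\gamma+1/\gamma$ over $u\in\mathbb R^n$ and $\gamma>0$, subject to

$$u_l+\ln t_l\ge u_j+\ln t_j+\gamma$$

for every active entry and every $j\ne l$ with $t_j>0$.

The point $u_j=\ln z_j$ is feasible for small $\gamma$. The objective is strictly convex with compact sublevel sets, so there is a unique minimizer. By the KKT conditions and Carathéodory's theorem for cones, at most $n+1$ constraints determine it. The encoder names the entries that give these constraints, and sends their pivots by Lemma 3.4.

The decoder recovers $u$ from the named entries. It defines the pivot of any form as the least maximizer of $t_je^{u_j}$. On active entries the two definitions agree. We rescale each form, together with $t$, so that $|a_l|=1$.

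**Step 2 (Floors).** Let $t'$ be a new priority vector of $a$, and put

$$M=t_lz_l,\quad S=\|a\circ z\|,\quad M'=\max_{j\ne l}t'_jz_j,\quad S'=\Big(\sum_{j\ne l}a_j^2z_j^2\Big)^{1/2}.$$

Deactivate an entry unless $M\in[S/G,GS]$ and $M'\in[S'/G,GS']$. By Lemma 3.5, an entry is deactivated with probability at most $4/G^2$.

Let $f_l$ be the largest value of $M'/t_l=z_lM'/M$ among the active entries with pivot $l$. Then $f_l\le G^2z_l$. As in Lemma 3.6, the encoder makes each $f_l$ a known multiple of another variable. We again choose a set $J$ of size $\lceil n/3\rceil$ whose floors involve only variables outside $J$. Call the variables outside $J$ *survivors*.

Give each form the reference value $R=t_lz_l$ if $l\notin J$, and $R=t_lf_l$ if $l\in J$. This is a known positive multiple of a survivor. Every active entry satisfies

$$R\le G^3S,\qquad S\le GR\ \text{ if }l\notin J,\qquad S'\le GR\ \text{ if }l\in J.$$

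With $\mu=\kappa/(2G^3)$, stability gives $\langle a,z\rangle>2\mu R$ for every active entry.

**Step 3 (Cancelling the pivot).** If $l\notin J$, put $b=a$ and $\rho=\mu R$.

For each $l\in J$ and each sign of $a_l$, the encoder names an active entry with this pivot and sign that minimizes $\langle a,z\rangle-\mu R$. Let $a^*$ be its form and $R^*$ its reference value. For any form $a$ with the same pivot and sign, define $b$ and $\rho$ by

$$\langle b,z\rangle=\langle a-a^*,z\rangle+2\mu R^*,\qquad\rho=\mu(R+R^*),$$

where the first equation is an identity of linear forms in the variables. The pivot coefficients cancel, and $\rho$ is a known multiple of $f_l$.

In both cases $\rho$ is a known positive multiple of one survivor. Since $\langle a^*,z\rangle>2\mu R^*$, every form satisfies

$$\langle b,z\rangle\le\langle a,z\rangle.\tag{2}$$

Put $\Gamma=2G/\mu=4G^4/\kappa$. Every active entry satisfies

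$$\langle b,z\rangle\ge\rho,\qquad\|b\circ z\|\le\Gamma\rho.\tag{3}$$

For $l\notin J$ this follows from Step 2. For $l\in J$, the first inequality is the minimality of $a^*$. The second follows from $\|b\circ z\|\le GR+GR^*+2\mu R^*$.

**Step 4 (Ceilings and rounding).** Let $t''$ be a priority vector of $b$. Deactivate an entry unless $\max_jt''_jz_j\le G\Gamma\rho$. By (3), an entry is deactivated with probability at most $1/G^2$.

For $j\in J$, let $c_j$ be the smallest value of $G\Gamma\rho/t''_j$ among the active entries with $t''_j>0$. Then $c_j\ge z_j$. As in Lemma 3.6, the encoder names the minimizers and assigns them to the indices $j$, now with column weights $1/\rho$. Each $c_j$ becomes a known multiple of a survivor. If $c_j$ is undefined, forms with $b_j\ne0$ are rejected and $j$ is omitted below.

The condition

$$t''_jc_j\le G\Gamma\rho\quad\text{for all }j\in J\tag{4}$$

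is a domination claim on the survivors, and it is true for every active entry. We apply Lemma 3.6 to it. The decoder rejects a form unless (4) is accepted.

Let $1/\eta=\lceil2\tau^2G^3\Gamma\rceil$. Independently for each $j\in J$, the encoder rounds $z_j/c_j\in(0,1]$ without bias to an adjacent multiple of $\eta$, and writes down the result. This defines a known multiple $\hat z_j\in[0,c_j]$ of a survivor. The new form is

$$\langle a',z'\rangle=\sum_{k\notin J}b_kz_k+\sum_{j\in J}b_j\hat z_j-\frac\rho2.$$

The vector $z'$ consists of copies of the survivors. A survivor on which $p$ ceilings depend gets $\max\{1,\lceil p/10\rceil\}$ copies, each serving at most ten ceilings. The remaining terms use the first copy. Thus $n'\le n-|J|+|J|/10\le0.7n$. The four steps together use the stated numbers of bits and names.

**Proof of guarantee 1.** Put $e=\sum_{j\in J}b_j(\hat z_j-z_j)$ and $V=(\sum_{j\in J}b_j^2c_j^2)^{1/2}$. By (2), a failure requires both (4) and $e>\rho/2$. Condition on $b$, $\rho$ and $c$. They are independent of the request's coins in Step 4 and of the rounding.

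- If $V>\tau G\Gamma\rho$, then (4) holds with probability at most $e^{-\tau^2}$, by Lemma 3.5.
- Otherwise $e>\rho/2$ implies $e>\tau\eta V$. This has probability at most $e^{-2\tau^2}$, by Hoeffding's inequality.

If $\tau=\sqrt n$, both probabilities are zero, by Lemma 3.5 and by Cauchy–Schwarz respectively. In every case the failure probability is at most $\delta'$.

**Proof of guarantee 2.** Ignore the at most $n$ entries named as minimizers in Step 4. For any other entry, $c$ equals the vector of ceilings computed without that entry. The latter vector is independent of the entry's coins in Step 4. By Lemma 3.5, the probability that the entry stays active, is not a named minimizer, and has $V>G^2\Gamma\rho$ is therefore at most $e^{-G^2}$.

Suppose that $V\le G^2\Gamma\rho$. The variance of $e$ is at most $\eta^2V^2/4$, so Chebyshev's inequality gives $\mathbb P\{|e|>\rho/4\}\le1/G^2$. Outside this event, (3) gives $\langle a',z'\rangle\ge\rho/4$. Moreover,

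$$\|a'\circ z'\|\le\|b\circ z\|+\sqrt{10}\,V+\rho/2<4G^2\Gamma\rho.$$

So $a'$ is stable with parameter $1/(16G^2\Gamma)=\kappa/(64G^6)$. ∎

### 3.3 Summary and Theoretical Analysis

**Summary.** The encoder proceeds as follows, and the decoder follows the same phases.

> **Algorithm 1: `GFCoding`**
>
> 1. Apply Lemma 3.3. Set $\kappa_1=\sqrt\varepsilon$, and activate the entries with $\kappa_1$-stable forms.
> 2. In phase $i=1,2,\dots$, while at least two variables remain, apply Lemma 3.7 with $\kappa=\kappa_i$, $G^2=G_i^2=2^{i+2}/\varepsilon$ and $\delta'=\delta/2^i$. Set $\kappa_{i+1}=\kappa_i/(64G_i^6)$, and keep active only entries with $\kappa_{i+1}$-stable forms.
> 3. When one variable remains, a form is accepted exactly when its coefficient is positive.
> 4. Prefix the code with a header that lists all named entries.

**Theorem 3.8.** *Every workload has an $(\varepsilon,\delta)$-filter of length $L=O(D\log(\lambda/\varepsilon))$. Its index consists of $O(L/\varepsilon)$ independent draws from the workload, each with $O(D)$ coins.*

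The next three paragraphs prove the theorem.

**Failure Probability Analysis.** If $\langle h,x\rangle\le0$ and $h$ is accepted, then some phase replaced a nonpositive form by a positive one. Each phase uses new coins and new rounding. By guarantee 1, the probability is at most $\sum_i\delta/2^i\le\delta$.

**Code Length Analysis.** Phase $i$ has $n_i\le17d\cdot0.7^{i-1}$ variables and uses $3n_i$ coins per request. It has $\tau^2=O(\lambda+i)$ and $\log(G_i/\kappa_i)=O(i^2+i\log(1/\varepsilon))$. Summing over the phases, at most $s_0=O(d)$ entries are named, and after padding,

$$L=O\big(d\log(2+m/d)+d\log(\lambda/\varepsilon)\big).$$

Take $m=2s_0+\lceil(d/\varepsilon)\log(\lambda/\varepsilon)\rceil$. Then $L=O(D\log(\lambda/\varepsilon))$ and $L=O(\varepsilon m)$.

**Efficiency Analysis.** Fix $x$. For a string $w\in\{0,1\}^L$, let $F_w$ be the number of true entries that the decoder rejects with code $w$. Let $p_w$ be the probability, given the index, that a new draw from the workload is true and rejected. A malformed string rejects everything, as does a string that tries to use an entry missing from its header.

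The value $p_w$ depends only on the at most $s_0$ entries in the header of $w$. Given these entries, every other entry is true and rejected independently with probability $p_w$. A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb Ee^{-B}\le e^{-p/2}$. Since $m-s_0\ge m/2$, we get

$$\mathbb E\exp(mp_w/4-F_w)\le1.$$

Let $W$ be the actual code. Summing over all $w$ and applying Jensen's inequality gives $\mathbb E[mp_W/4-F_W]\le L$. Lemma 3.3 and guarantee 2 give $\mathbb EF_W=O(\varepsilon m+d)$. Hence $\mathbb Ep_W=O(\varepsilon)$. Dividing $\varepsilon$ by a constant completes the proof. ∎

## 4 Exact KNN Search with `GFCoding` as a Plug-in Component

Like `ADSampling`, the decoder can read incrementally and stop early. The average cost is then independent of the fallback rate $\varepsilon$.

**Corollary 4.1.** *Every workload has an $(\varepsilon,\delta)$-filter, with length and index size as in Theorem 3.8, whose code is read from the front. For every object $o$,*

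$$\mathbb E\big[\text{bits read}\cdot\mathbf 1\{o\text{ is negative}\}\big]=O(D\log\lambda).$$

*Proof.* Concatenate filters with parameters $\varepsilon_j=\max\{\varepsilon,\lambda^{-2^j}\}$ and $\delta_j=\delta/2^{j+1}$, for $j=0,1,\dots$, ending at the first $j$ with $\varepsilon_j=\varepsilon$. Stop reading as soon as a block prunes. Block $j$ has $O(2^jD\log\lambda)$ bits, and these lengths sum to $O(D\log(\lambda/\varepsilon))$. The probability that $o$ is negative and block $j+1$ is read is at most $\lambda^{-2^j}$. Finally, $\sum_j2^j\lambda^{-2^j}=O(1)$. ∎

For a fixed database, the distribution on requests can be removed as well. Below, a *full vector* is a raw object or an index entry.

**Theorem 4.2.** *Let $\mathcal O\subset\mathbb R^D$ be any database of $N$ objects, and let $\mathcal Q$ be any finite set of possible queries, such as all vectors of a given precision. Suppose that $K+D\log N\le N/4$, and put $\lambda_K=\min\{D,\log(2K/\delta)\}$. There is a randomized data structure, with $O(D\log N)$ code bits per object, that for every $q\in\mathcal Q$ returns the exact KNNs with probability at least $1-\delta$. In expectation it reads*

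$$O(ND\log\lambda_K)\text{ code bits}\quad\text{and}\quad O\big(\sqrt{N(K+D\log N)}\big)\text{ full vectors}.$$

*The bounds do not depend on $\mathcal Q$.*

*Proof.* Choose $\zeta>0$ smaller than every positive query–object distance and every positive difference of two such distances. Let $\mathcal R$ be the finite set of requests $(q,\|o-q\|-\zeta)$ with $q\in\mathcal Q$, $o\in\mathcal O$ and $o\ne q$. Put $\varepsilon=\sqrt{(K+D\log N)/N}$. We use the blocks of Corollary 4.1, with total failure probability $\delta/K$.

*Choice of workloads.* Fix block $j$. For a workload $\nu$ on $\mathcal R$, let $v(\nu)\in\mathbb R^{\mathcal R}$ record, for each request, the expected fraction of objects that are negative and kept by the filter built for $\nu$. Efficiency gives $\langle\nu,v(\nu)\rangle\le\varepsilon_j$. Let $C$ be the closed convex hull of the vectors $v(\nu)$. The minimax theorem gives

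$$\min_{v\in C}\|v\|_\infty=\max_\nu\min_{v\in C}\langle\nu,v\rangle\le\varepsilon_j.$$

So some finite mixture of workloads keeps at most $2\varepsilon_jN$ negative objects in expectation, for every request in $\mathcal R$. We build block $j$ from a workload drawn from this mixture.

*Query algorithm.* Read a uniformly random set of $s=\lceil\varepsilon N\rceil\ge K$ raw objects, and let $r$ be the $K$th smallest of their distances. If $r=0$, we are done. Otherwise run the filter on all objects with the request $(q,r-\zeta)$, and read the raw vectors of the kept objects. Return the best $K$ of all objects read.

*Correctness.* Fix a set of true KNNs. With probability at least $1-\delta$, none of its members at distance less than $r$ is pruned. If there are $K$ such members, they form the answer. Otherwise they are all the objects closer than $r$, and the sample supplies the remaining neighbors.

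*Cost.* The $K$th smallest sample has expected rank $K(N+1)/(s+1)\le K/\varepsilon\le\varepsilon N$. This bounds the expected number of positive objects. In expectation at most $2\varepsilon N$ negative objects are kept. The whole index has $O(D\log N/\varepsilon)=O(\varepsilon N)$ entries. So $O(\varepsilon N)$ full vectors are read.

Negative objects cost $O(ND\log\lambda_K)$ code bits, as in Corollary 4.1. Positive objects cost $O(\varepsilon ND\log(\lambda_K/\varepsilon))$ bits, which is within the same bound. ∎

**Remarks.** For $K=1$ and constant $\delta$, this finds the exact nearest neighbor from $O(1)$ bits per coordinate, however close the other objects come to a tie. If the workload shifts to any $\nu'\le\nu/p$, the proof of Corollary 4.1 gives expected cost $O(D\log(\lambda/p))$ and fallback rate at most $\varepsilon/p$ on negative objects. Reliability is unchanged.

## 5 Optimality of `GFCoding`

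**Theorem 5.1.** *Let $D$ exceed an absolute constant, and let $\varepsilon\le1/8$ and $\delta\le1/4$. Let the workload have $q$ uniform on the unit sphere and $r=\sqrt2$. Then every $(\varepsilon,\delta)$-filter has length $\Omega(D\log(\lambda/\varepsilon))$, whatever the size of its index.*

*Proof.* Let $o$ be uniform on the unit sphere, and write $q=-h/\|h\|$ with $h$ standard Gaussian. Then $o$ is negative exactly when $\langle h,o\rangle>0$.

Given all the randomness of the filter, the code divides the sphere into at most $2^L$ cells. Draw $o_1,o_2,\dots$ independently from the cell of $o$. A cap of angle $\theta\le\pi/2$ has measure at most $\sin^{D-1}\theta$. Summing over the cells gives

$$\mathbb P\{\angle(o_1,o_2)\le\theta\}\le2^L\sin^{D-1}\theta.\tag{5}$$

**The dependence on $\varepsilon$.** Choose $w\in(0,\infty]$ so that a standard Gaussian lies in $(0,w]$ with probability $4\varepsilon$. Let $f(t)=\operatorname{sign}(t)\mathbf 1\{|t|\le w\}$. Efficiency and reliability give

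$$\mathbb E\big[f(\langle h,o\rangle)\mathbf 1\{\text{prune}\}\big]\ge3\varepsilon-4\varepsilon\delta\ge2\varepsilon.$$

Let $k(\theta)=\mathbb Ef(X)f(Y)$ for standard Gaussians $X,Y$ with correlation $\cos\theta$. Pruning depends on $o$ only through its cell. So Cauchy–Schwarz gives

$$\mathbb E\,k(\angle(o_1,o_2))\ge4\varepsilon^2.\tag{6}$$

Since $f$ is odd and $\mathbb Ef(X)^2=8\varepsilon$, its Hermite expansion gives $k(\theta)\le8\varepsilon\max\{0,\cos\theta\}$.

Our filter is also a $(1/8,\delta)$-filter. With the value $1/8$ in place of $\varepsilon$, (6) shows that $\langle o_1,o_2\rangle\ge1/32$ with probability at least $1/32$. By (5), $L=\Omega(D)$.

Now let $\varepsilon$ be below a small constant, so that $w=O(\varepsilon)$. For $0<\theta\le\pi/2$ and $s,t\ge0$, the joint density $\phi$ of $(X,Y)$ satisfies

$$\phi(s,t)-\phi(s,-t)=\phi(s,t)\big(1-e^{-2st\cos\theta/\sin^2\theta}\big)\le\frac{st}{\pi\sin^3\theta}.$$

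Integrating gives $k(\theta)\le w^4/\sin^3\theta$. Hence $k(\theta)\le2\varepsilon^2$ for all $\theta>\arcsin\sqrt\varepsilon$. Then (5) and (6) give $2\varepsilon^2\le8\varepsilon\cdot2^L\varepsilon^{(D-1)/2}$, so $L=\Omega(D\log(1/\varepsilon))$.

**The dependence on $\lambda$.** We may assume that $\lambda$ exceeds a large constant. Take $n=\lfloor2^\lambda/16\rfloor$ points $o_i$, and let $\theta=\arcsin\lambda^{-1/4}$. Pruning has probability at least $3/8$. The probability of pruning while some $o_i$ is positive is at most $n\delta\le1/8$.

Suppose that all pairwise angles exceed $\theta$. Sudakov's inequality states that $\mathbb E_h\max_i\langle-h,o_i\rangle=\Omega(\beta\sqrt{\log n})$ for $n$ points at mutual distance at least $\beta$. Here $\beta=\lambda^{-1/4}$, so the expectation is at least 3. The maximum is 1-Lipschitz in $h$. By Gaussian concentration, all $o_i$ are negative with probability at most $e^{-9/2}<1/8$.

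Therefore some pairwise angle is at most $\theta$ with probability at least $1/8$. By (5), $1/8\le2^{2\lambda+L}\lambda^{-(D-1)/4}$. Since $\lambda\le D$, this gives $L=\Omega(D\log\lambda)$. The three lower bounds together prove the theorem. ∎

**Remarks.** The average cost in Corollary 4.1 is optimal as well. If a front-read filter with $\varepsilon\le1/16$ has expected cost $B$ on negative objects, then cutting its code after $16B$ bits gives a $(1/8,\delta)$-filter.

## 6 Related Work

**Distance Comparison Operations.** The DCO, its one-sided guarantee and incremental testing come from [1]. Later methods use data-dependent rotations or learned tests [2, 3]. A recent benchmark [4] finds that their benefit depends strongly on the data and the queries. Theorem 3.8 gives a guarantee that holds for all data and all workloads.

**Quantization.** Filtering with short codes before reading raw vectors goes back at least to the VA-file [8]. Alon and Klartag [6], Pagh and Sivertsen [7], and RaBitQ [5] relate code length to an additive error in inner products. These bounds control the size of the error, whereas ours control the fraction of comparisons left unresolved.

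**Codes for Halfspaces.** Answering reliably or abstaining is the learning model of Rivest and Sloan [15]. The closest earlier result is the container lemma of Braverman, Kol, Moran and Saxena [11], which gives the case $\delta=0$ of our length bound. Hopkins, Kane, Lovett and Mahajan [12] give a bounded-error weak learner with $O(D\log^2D)$ linear queries. Their encoder is more restricted than ours, since it sees $x$ only through such queries. To our knowledge, no earlier reliable code for arbitrary workloads has length $o(D\log D)$, even for constant $\varepsilon$ and $\delta$.

**Tools.** The efficiency analysis is a sample compression argument [16]. Lemma 3.4 is the standard count of cells in a tropical hyperplane arrangement [17]. Priority vectors follow priority sampling and precision sampling [18, 19]. Step 3 of Lemma 3.7 is a single Fourier–Motzkin step. Appendix A uses column subset selection [14] and leverage score sampling [20]. Stewart [21] bounds the unscaled norms of weighted least-squares projections by a constant that depends on the subspace. Theorem 3.1 instead bounds scaled norms, using a finite family and absolute constants.

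## 7 Conclusion and Discussion

We determined the code length of reliable DCOs without a gap assumption, up to a constant factor. Relaxing zero error to a constant error probability per comparison removes exactly the factor $\log D$. The construction uses only the lifting to a linear claim. It therefore also applies to inner products, cosine similarity and any fixed Bregman divergence.

The results have two limits. (1) They bound the data read. The constants are large, and we do not prove that encoding or decoding runs in polynomial time. Turning the saving in bits into a saving in CPU time remains open. (2) Theorem 5.1 concerns per-object codes. It does not show that Theorem 4.2 is optimal among all data structures.

## Appendix A: Theoretical Analysis of the Projection Family

We prove Theorem 3.1. We first find a projection that is nearly orthogonal outside a small number of directions. We then repeatedly halve the number of bad directions. Notation in this appendix is local. We write $\Pi_{\mathcal L}$ for the orthogonal projection onto $\mathcal L$, and $\|\cdot\|$ for the operator norm.

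**Lemma A.1.** *Let $\mathcal L\subseteq\mathbb R^s$ be a subspace and $0<\gamma\le1/2$. There are $(1/\gamma)^{O(s)}$ projections onto $\mathcal L$ such that, for every scaling $Z$, one of them satisfies*

$$ZPZ^{-1}=\Pi_{Z\mathcal L}+E+R,\qquad\|E\|\le\gamma,\quad\operatorname{rank}R\le\gamma s.$$

*Proof.* Assume that $\ell=\dim\mathcal L\ge1$. Put $\theta=\gamma/4$ and $\xi=c\gamma^8$, where $c>0$ is a small constant. Choose an integer $t\le(1/\gamma)^{O(1)}$ with $\ln(t+1)/t\le\xi$.

**A representative scaling.** Let the columns of $A$ be a basis of $\mathcal L$, and let $p(w)=\det(A^\top\operatorname{diag}(w)A)$. By the Cauchy–Binet formula, $p$ is multilinear with nonnegative coefficients. So $p^t$ has at most $(t+1)^s$ terms.

Classify each scaling $Z=\operatorname{diag}(z)$ by the term of $p^t$ that is largest at $z\circ z$. Fix one representative in each nonempty class, and let $\hat Z=\operatorname{diag}(\hat z)$ represent $Z$. The value of their common largest term at $z\circ\hat z$ is the geometric mean of its values at $z\circ z$ and $\hat z\circ\hat z$. Hence

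$$p(z\circ\hat z)\ge e^{-\xi s}\sqrt{p(z\circ z)\,p(\hat z\circ\hat z)}.\tag{7}$$

Replace $\mathcal L$ by $\hat Z\mathcal L$ and $Z$ by $Z\hat Z^{-1}$, and conjugate back at the end. We may then assume that $\hat Z=I$.

Choose an orthonormal basis $U$ of $\mathcal L$ with $U^\top Z^2U=\Sigma^2$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_\ell)$ is positive. Then $V=ZU\Sigma^{-1}$ is an orthonormal basis of $Z\mathcal L$, and (7) says that $\det(U^\top V)\ge e^{-\xi s}$.

The matrix $U^\top V=(U^\top ZU)\Sigma^{-1}$ is a product of two positive definite matrices, so its eigenvalues are positive. The inequality $y\ge1+\ln y$ gives $\operatorname{tr}(U^\top V)\ge\ell-\xi s$. Therefore

$$\|U-V\|_F^2=\sum_{i,k}U_{ik}^2(z_i/\sigma_k-1)^2\le2\xi s.\tag{8}$$

**A partition with a short description.** Cut the real line into intervals of length $\theta$, with a uniformly random shift. Put row $i$ in the *bin* containing $\ln z_i$, and column $k$ in the bin containing $\ln\sigma_k$. They are separated with probability

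$$\min\{1,|\ln(z_i/\sigma_k)|/\theta\}\le2|z_i/\sigma_k-1|/\theta.$$

Let $U_0$ be $U$ with all separated entries set to zero. By (8) and Cauchy–Schwarz, some shift gives $\|U-U_0\|_F^2\le3s\sqrt\xi/\theta$.

The matrix $U_0$ is a direct sum of submatrices of $U$. So $\|U_0\|\le1$, and $U_0U_0^\top$ is block diagonal with respect to the bins. With $\Pi=\Pi_{\mathcal L}=UU^\top$, it follows that

$$\sum_{i,j\text{ in different bins}}\Pi_{ij}^2\le\|UU^\top-U_0U_0^\top\|_F^2\le12s\sqrt\xi/\theta.\tag{9}$$

There are too many possible partitions into bins, so we refine the partition. Apply Fact 3.2 to the vectors $\Pi_{ij}(e_i-e_j)$, $i<j$. This gives a weighted graph with at most $4s$ edges that depends only on $\Pi$. Each of its cuts weighs between 1 and 9 times the same cut under the weights $\Pi_{ij}^2$.

Delete the edges of this graph that join different bins, and call the remaining components *clusters*. Each cluster lies in one bin, and at most $2^{4s}$ clusterings can arise. Only deleted edges join different clusters. Hence the sum in (9), taken over different clusters, is at most $108s\sqrt\xi/\theta$.

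**The projection.** Let $\Pi_0$ be the block diagonal part of $\Pi$ with respect to the clusters. Let $\Pi_1$ be the spectral projection of $\Pi_0$ for the eigenvalues at least $1/2$. It is block diagonal, and it is a nearest orthogonal projection to $\Pi_0$ in Frobenius norm. So $\|\Pi-\Pi_1\|_F\le2\|\Pi-\Pi_0\|_F$. Also $\|\Pi_{Z\mathcal L}-\Pi\|_F\le2\|U-V\|_F$. For $c$ small enough, we obtain

$$\|\Pi-\Pi_1\|_F^2\le\theta^2\gamma s/3,\qquad\|\Pi_{Z\mathcal L}-\Pi_1\|_F^2\le\theta^2\gamma s/3.\tag{10}$$

Let $\mathcal K=\ker\Pi_1$, and let $\mathcal K'$ be a complement of $\mathcal K\cap\mathcal L$ in $\mathcal K$. Let $P$ be a projection onto $\mathcal L$ that vanishes on $\mathcal K'$. It depends only on the representative and the clustering, so there are at most $(t+1)^s2^{4s}$ possibilities.

Both $|\operatorname{rank}\Pi_1-\ell|$ and $\dim(\mathcal K\cap\mathcal L)$ are at most $\|\Pi-\Pi_1\|_F^2$. Thus $\dim\mathcal K'\ge s-\ell-2\gamma s/3$. By (10), the matrix $\Pi_{Z\mathcal L}-\Pi_1$ has norm at most $\theta$ on a subspace of codimension at most $\gamma s/3$. Let $\mathcal Y$ be the intersection of that subspace with $Z\mathcal K'$. Then $Z\mathcal L\oplus\mathcal Y$ has codimension at most $\gamma s$.

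Write $Z=Z_1Z_0$, where the scaling $Z_0$ is constant on each cluster and $Z_1$ has diagonal entries in $[1,e^\theta]$. Then $Z_0\mathcal K=\mathcal K$. For $y\in\mathcal Y$ we therefore have $Z_1^{-1}y\in\mathcal K$. This gives $\|\Pi_1y\|\le\theta\|y\|$, and so $\|\Pi_{Z\mathcal L}y\|\le2\theta\|y\|$.

For $v\in Z\mathcal L$ and $y\in\mathcal Y$, the matrix $ZPZ^{-1}-\Pi_{Z\mathcal L}$ sends $v+y$ to $-\Pi_{Z\mathcal L}y$. Moreover, $\|v+y\|\ge\|y-\Pi_{Z\mathcal L}y\|\ge\|y\|/2$. So this matrix has norm at most $4\theta=\gamma$ on a subspace of codimension at most $\gamma s$, as required. ∎

For a scaling $Z$, write $\tilde Q=ZQZ^{-1}$. Let $\operatorname{tail}_k(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $k$. We use the following theorem of Guruswami and Sinop [14]. For every matrix $X$ and integers $r\ge k\ge1$, some subspace $\mathcal C$ spanned by at most $r$ columns of $X$ satisfies

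$$\|X-\Pi_{\mathcal C}X\|_F^2\le\frac{r+1}{r+1-k}\operatorname{tail}_k(X)^2.\tag{11}$$

**Lemma A.2.** *Let $Q$ be a projection onto $\mathcal L\subseteq\mathbb R^n$. Let $k\ge1$ be an integer, $0<\gamma\le1/2$, $r=\lceil k/\gamma\rceil$ and $s=\lceil80r^2/k\rceil$. There are $((2+n/s)/\gamma)^{O(s)}$ projections onto $\mathcal L$ such that, for every scaling $Z$, one of them satisfies*

$$\operatorname{tail}_{\lfloor k/2\rfloor}(\tilde Q')\le(1+\sqrt\gamma)^2\operatorname{tail}_k(\tilde Q)+\sqrt{\gamma n}+2\sqrt r.$$

*Proof.* By (11), at most $r$ columns of $Q$ span a subspace $\mathcal F\subseteq\mathcal L$ for which $X=(I-\Pi_{Z\mathcal F})\tilde Q$ satisfies $\|X\|_F\le(1+\gamma)\operatorname{tail}_k(\tilde Q)$. If $\mathcal F=\{0\}$, take $Q'=Q$. Otherwise let $U$ be an orthonormal basis of $Z\mathcal F$, and let $M=I-X$. Note that $U^\top M=U^\top$.

For any projection $P$ onto $\mathcal F$, the matrix $Q'=Q+P(I-Q)$ is a projection onto $\mathcal L$. Since $\tilde P\,\Pi_{Z\mathcal F}=\Pi_{Z\mathcal F}$, it satisfies

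$$\tilde Q'=X+\tilde PM.\tag{12}$$

We choose $P$ by applying Lemma A.1 on a small set of coordinates.

**Sampling coordinates.** Draw $s$ independent indices, choosing $i$ with probability $p_i=\|U^\top e_i\|^2/\dim\mathcal F$. Let $S$ be the sum of $e_ie_i^\top/(sp_i)$ over the drawn indices. Computing second moments gives

$$\mathbb E\|U^\top SU-I\|_F^2\le\frac{r^2}s,\quad\mathbb E\|U^\top SM-U^\top\|_F^2\le\frac rs\|M\|_F^2,\quad\mathbb E\|S^{1/2}M\|_F^2\le\|M\|_F^2.$$

By Markov's inequality, some outcome satisfies all three bounds with an extra factor 4. Add tiny positive weights on at most $r$ further indices so that $H=U^\top SU$ is invertible. The three bounds then hold with factor 5.

Let $J$ be the support of $S$, so $|J|\le2s$. From now on, regard $S^{1/2}$ as a map from $\mathbb R^n$ to $\mathbb R^J$, and put $B=S^{1/2}U$.

**Choosing $P$.** Since $H=B^\top B$ is invertible, restriction to $J$ is injective on $\mathcal F$. Let $\mathcal F_J$ be its image. The scaling $Z_J=\operatorname{diag}(\sqrt{S_{ii}}\,Z_{ii})_{i\in J}$ maps $\mathcal F_J$ onto the range of $B$. Lemma A.1, with parameter $\gamma'=k/(8s)$, gives a projection $P_J$ onto $\mathcal F_J$ such that

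$$Z_JP_JZ_J^{-1}=BH^{-1}B^\top+E+R,\qquad\|E\|\le\gamma',\quad\operatorname{rank}R\le k/4.$$

Let $P$ restrict a vector to $J$, apply $P_J$, and lift the result to $\mathcal F$. This is a projection onto $\mathcal F$. It is determined by the chosen columns, the set $J$ and the matrix $P_J$. Since $s=O(k/\gamma^2)$, the number of possibilities is as claimed.

**Bounding the tail.** Unwinding the scalings gives

$$\tilde PM=UH^{-1}\big(U^\top SM+B^\top ES^{1/2}M+B^\top RS^{1/2}M\big).$$

At most $4\|H-I\|_F^2\le20r^2/s\le k/4$ eigenvalues of $H$ are below $1/2$. Let $H_1$ be $H^{-1}$ with those eigenspaces removed. Then $\|H_1\|\le2$ and $\|H_1B^\top\|\le\sqrt2$.

Replacing $H^{-1}$ by $H_1$ and dropping $R$ changes $\tilde PM$ by a matrix of rank at most $k/2$. What remains has Frobenius norm at most

$$2\sqrt r+2\sqrt{5r/s}\,\|M\|_F+\sqrt{10}\,\gamma'\|M\|_F\le2\sqrt r+\sqrt\gamma\,\|M\|_F.$$

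Here we used $5r/s\le\gamma/16$ and $\gamma'\le\gamma^2/640$. The lemma now follows from (12) and $\|M\|_F\le\sqrt n+\|X\|_F$. ∎

*Proof of Theorem 3.1.* Start with $Q_0=\Pi_{\mathcal L}$, for which $\operatorname{tail}_n(\tilde Q_0)=0$. For $i=0,1,\dots$, as long as $k_i=\lfloor n/2^i\rfloor\ge1$, obtain $Q_{i+1}$ from $Q_i$ by Lemma A.2 with $k=k_i$ and $\gamma_i=(i+2)^{-4}$.

We have $\sum_i\sqrt{\gamma_i}=O(1)$. Also $r_i=O(n2^{-i}(i+2)^4)$, so $\sum_i\sqrt{r_i}=O(\sqrt n)$. The final projection $Q$ therefore satisfies

$$\|ZQZ^{-1}\|_F=\operatorname{tail}_0(\tilde Q)\le\prod_i(1+\sqrt{\gamma_i})^2\cdot\sum_i\big(\sqrt{\gamma_in}+2\sqrt{r_i}\big)=O(\sqrt n).$$

In round $i$ we have $n2^{-i-1}\le s_i=O(n2^{-i}(i+2)^8)$. So the logarithm of the number of choices in that round is $O(n2^{-i}(i+2)^9)$. These terms sum to $O(n)$, and the family of all possible final projections has size $2^{O(n)}$. ∎
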